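\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Sharp lower bounds for uniform--in--time fluctuations of spectra of stochastic Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{KZ21}, Kuan and Zhou show that traces of overlapping Wishart matrices with stochastically evolving entries are asymptotically Gaussian at finitely many times. This note determines how far that statement extends to all times at once, for real i.i.d.\ standardized entry processes with continuous paths and bounded moments. We prove a lower bound on the supremum over time of the centered trace of the $p$th power, $p\geq2$. It is sharp for bounded entries whose normalized sums have power growth in the supremum norm. We then show that the traces converge uniformly if and only if the entry process and its square both satisfy the central limit theorem in $C[0,1]$. Finally, we construct entries with exactly the limit field of Ornstein--Uhlenbeck entries, for which the supremum at matrix size $L$ exceeds $L^{p-\epsilon}$.
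\end{abstract}

\section{Introduction and Main Result}
\subsection{Motivation}
In \cite{DP18}, the spectra of overlapping Wishart matrices are shown to fluctuate like Gaussian free fields. In \cite{KZ21}, following \cite{Bor10} for Wigner matrices, every entry is replaced by a stochastic process, and time becomes a third coordinate of the field. The evolution need not be Gaussian or Markov, and the limit depends on it only through two covariance functions. The convergence is that of finite--dimensional distributions. This leaves open whether the field describes the spectrum at all times simultaneously, and how large the fluctuations can be at exceptional times.

Convergence as a process in time is known for particular evolutions. For example, \cite{Isr01} treats Dyson's model, \cite{KMS26} treats patterned matrices with Brownian entries, and \cite{DJP20} treats symmetric matrices with Gaussian entries and sufficiently regular covariance. Uniformity in the number of rows of a sample covariance matrix is proved in \cite{DD21}. For entries with sub--Gaussian increments, \cite{FM19} bounds the operator norm uniformly in time. These works give sufficient conditions. The present note gives a lower bound and a necessary and sufficient condition, with no assumption on the increments beyond continuity.

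\subsection{Main Result}
Let $Z$ be a real process on $[0,1]$ with continuous paths, such that
\begin{equation}\label{A}
\E Z(t)=0,\qquad \E Z(t)^2=1,\qquad \sup_t\E|Z(t)|^k<\infty\quad\text{for every }k.
\end{equation}
These assumptions are in force throughout. Set $c_1(s,t)=\E Z(s)Z(t)$ and $c_2(s,t)=\E Z(s)^2Z(t)^2$.

Let $\{Z_{ij}\}$ be independent copies of $Z$. Let $B(\mu,\nu,t)$ be the upper left $\mu L\times\nu L$ corner of this array at time $t$, and define
$$
W=B^TB/L,\qquad X_L^{(p)}(\mu,\nu,t)=\Tr W^p-\E\Tr W^p .
$$
Bilinear interpolation in $(\mu,\nu)$ makes this a continuous function on $[0,1]^3$. When $\mu,\nu$ are omitted, they equal $1$. Write $\|x\|=\sup_t|x(t)|$. The relevant measure of the size of $Z$ is
$$
\Lambda_L=\frac1L\,\E\Big\|\sum_{i,j\leq L}Z_{ij}\Big\| .
$$
Constants $c,C>0$ may depend on $p$ and the law of $Z$, but not on $L$.

\begin{theorem}\label{order}
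Let $p\geq2$.

(i) For all $L\geq p$,
$$
\E\|X_L^{(p)}\|\geq c\left(\Lambda_L+\Big(\frac{\Lambda_L^2}{L}\Big)^p\right).
$$

(ii) If $\|Z\|$ is bounded by a constant and $\Lambda_L=O(L^\alpha)$ for some $0<\alpha\leq1$, then
$$
\E\|X_L^{(p)}\|\leq C\big(L^\alpha+L^{p(2\alpha-1)}\big).
$$
\end{theorem}

A centered process $Y$ \emph{satisfies the CLT} if $n^{-1/2}(Y_1+\cdots+Y_n)$ converges in distribution in $C[0,1]$, where the $Y_i$ are independent copies of $Y$.

\begin{theorem}\label{iff}
The following are equivalent.

(a) Both $Z$ and $Z^2-1$ satisfy the CLT.

(b) The sequence $X_L^{(1)}$ is tight in $C[0,1]$, and so is $X_L^{(p)}$ for at least one $p\geq2$.

(c) The fields $X_L^{(p)}(\mu,\nu,t)$, $p\geq1$, converge jointly in distribution in $C([0,1]^3)$ to Gaussian fields.

In this case the limits are $\sum_{k=1}^pa_{p,k}(\mu,\nu)\eta_k(\mu,\nu,t)$. Here the $a_{p,k}$ are polynomials that do not depend on $Z$, and the $\eta_k$ are independent centered Gaussian fields with
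\begin{equation}\label{cov}
\E\,\eta_k(\mu,\nu,s)\eta_k(\mu',\nu',t)=(\mu\wedge\mu')^k(\nu\wedge\nu')^k\cdot
\begin{cases}c_2(s,t)-1,&k=1,\\ 2k\,c_1(s,t)^{2k},&k\geq2.\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}\label{ex}
For every $0<\alpha<1$, there are continuous processes of each of the following two kinds, satisfying \eqref{A} and $\E Z(t)^4=3$.

(i) The process $Z$ is bounded and $X_L^{(1)}$ converges in distribution in $C[0,1]$, but for every $p\geq2$,
$$
\E\|X_L^{(p)}\|\asymp L^{\max\{\alpha,\;p(2\alpha-1)\}} .
$$

(ii) The covariances are those of the Ornstein--Uhlenbeck process,
$$
c_1(s,t)=e^{-|s-t|},\qquad c_2(s,t)=1+2e^{-2|s-t|},
$$
and $\E\|Z\|^2<\infty$, but $\Lambda_L\geq cL^\alpha$. Whenever $p(2\alpha-1)>1$, we have $\|X_L^{(p)}\|\geq cL^{p(2\alpha-1)}$ with probability tending to one.
\end{theorem}

\textbf{Remark}. The second term in Theorem \ref{order}(i) is the size of the contribution of one outlying eigenvalue. In Theorem \ref{ex}(i) it takes over at $\alpha=p/(2p-1)$. The first term is less expected, since $\sum Z_{ij}$ does not appear in the expansion \eqref{expansion} that produces the limit field.

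\textbf{Remark}. Theorem \ref{ex}(ii) is optimal in two respects. First, its exponent tends to $p$ as $\alpha\to1$, while $\Tr W^p\leq(L^{-1}\sum\|Z_{ij}\|^2)^p$ is of order at most $L^p$. Second, if $1-c_1$ and $3-c_2$ are $O(|s-t|^{1+\epsilon})$, then (a) holds by Kolmogorov's criterion. The Ornstein--Uhlenbeck process itself also satisfies (a), by the same criterion with fourth moments. Thus uniform convergence cannot be decided from $c_1$ and $c_2$.

\textbf{Remark}. At unequal times, \eqref{cov} differs from the formula printed in \cite{KZ21}, where $c_1$ appears to the first power. A cycle of length $2k$ gives one factor $c_1$ for each edge, as in \cite{Bor10}. The proofs below do not use the printed formula.

\section{Proof}
\subsection{Standard inequalities}
Write $\|x\|_\delta=\sup_{|s-t|\leq\delta}|x(s)-x(t)|$. For vectors, $|v|_q$ is the $\ell^q$ norm and $|v|=|v|_2$. For matrices, $|\cdot|$ is the Hilbert--Schmidt norm. Let $\varepsilon_i$ be independent signs and $g_i$ independent standard Gaussians, and set
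$$
R_n(Y)=\E\Big\|\sum_{i\leq n}\varepsilon_iY_i\Big\| .
$$
This is nondecreasing and subadditive in $n$. For independent centered summands, inserting the signs changes an expected seminorm by at most a factor $2$ (symmetrization). Hence $\Lambda_L\asymp R_{L^2}(Z)/L$. Also $\Lambda_L\geq c$, by considering a single time.

The following facts can be found in \cite[Chapters 2--4, 6, 10]{LT91}.
\begin{itemize}
\item \emph{Contraction.} If the $\varphi_i$ are $1$--Lipschitz and vanish at $0$, then $\E\|\sum\varepsilon_i\varphi_i(x_i)\|\leq2\E\|\sum\varepsilon_ix_i\|$ for fixed functions $x_i$.
\item \emph{L\'evy.} Let $x_i$ be independent and symmetric with sum $x$, and let $\|\cdot\|_*$ be a seminorm. Each of $\max_k\|x_k\|_*$ and $\max_k\|x_1+\cdots+x_k\|_*$ exceeds $u$ with probability at most $2\Prob(\|x\|_*>u)$.
\item \emph{Hoffmann--J\o rgensen.} In the same setting, $\E\|x\|_*^q\leq C_q((\E\|x\|_*)^q+\sum\E\|x_i\|_*^q)$ for $q\geq1$. If all $\|x_i\|_*\leq u$ and $\Prob(\|x\|_*>u)\leq1/24$, then $\E\|x\|_*\leq12u$.
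\item \emph{Sudakov--Fernique.} Enlarging the $L^2$ increments of a centered Gaussian process does not decrease its expected supremum.
\item \emph{The CLT.} If $Y$ satisfies the CLT, then
\begin{equation}\label{clt}
\lim_{u\to\infty}u^2\Prob(\|Y\|>u)=0,\qquad R_n(Y)\leq C\sqrt n,\qquad \lim_{\delta\to0}\sup_n\frac1{\sqrt n}\E\Big\|\sum_{i\leq n}\varepsilon_iY_i\Big\|_\delta=0 .
\end{equation}
\end{itemize}

We also use the classical multiplier inequality. Suppose $R_k(Y)\leq\kappa k^\gamma$ for all $k$, and let $v^*$ be the decreasing rearrangement of $(|v_i|)_{i\leq n}$. Abel summation and H\"older's inequality give
\begin{equation}\label{mult}
\E\Big\|\sum_{i\leq n}\varepsilon_iv_iY_i\Big\|\leq\kappa\sum_{k\leq n}v_k^*k^{\gamma-1}\leq
\begin{cases}C\kappa\,n^{\gamma-1/2}|v|,&1/2<\gamma\leq1,\\ C_q\kappa\,n^{1/2-1/q}|v|_q,&\gamma=1/2,\ q>2.\end{cases}
\end{equation}

As in \cite{DP18,KZ21}, $L^p\Tr W^p$ is a sum of monomials indexed by closed walks of length $2p$ on the complete bipartite graph. A walk with nonzero expectation uses each of its edges at least twice, so $\sup_t\E\Tr W^p\leq CL$.

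\subsection{The lower bound}\label{lower}
Write $X=X_L^{(p)}$ and $\mathcal E=\E\|X\|$, which we may assume is finite.

\emph{The first term.} Let $\ell=\lfloor L/p\rfloor$. Choose disjoint sets $I_1,\ldots,I_p$ of $\ell$ rows each and $J_1,\ldots,J_p$ of $\ell$ columns each. The $2p$ blocks $I_r\times J_r$ and $I_{r+1}\times J_r$, with $r$ modulo $p$, are distinct because $p\geq2$. Replace any subset of them by independent copies, and take the alternating sum of $X$ over all subsets.

A monomial survives only if it has exactly one entry in each block, so its walk goes once around the cycle of blocks. The alternating sum is therefore $2p(\ell/L)^pQ$, where
$$
Q=\ell^{-p}\Tr(D_1D_2\cdots D_{2p}).
$$
The $D_r$ are independent $\ell\times\ell$ matrices with i.i.d.\ entries distributed as $D=Z-Z'$, where $Z'$ is an independent copy of $Z$. In particular,
\begin{equation}\label{Q}
\E\|Q\|\leq C\mathcal E,\qquad\text{and $Q$ is tight whenever $X$ is tight.}
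\end{equation}

Write $Q=\ell^{-1}\sum(D_1)_{ij}A_{ij}$ with $A_{ij}=\ell^{1-p}(D_2\cdots D_{2p})_{ji}$. The law of $A$ is invariant under permutations of rows and of columns. Direct computation and Khintchine's inequality give
$$
\E A_{11}(s)A_{11}(t)=(2c_1(s,t))^{2p-1},\qquad \E|A_{11}(t)|^3\leq C .
$$
Hence $\E|A_{11}(t)|\geq4b$ for a constant $b>0$. By \eqref{A}, $c_1$ is continuous. So $A_{11}$ has a modulus of continuity $\omega$ in $L^2$ that does not depend on $L$. Cover $[0,1]$ by finitely many intervals whose radius $\delta_0$ satisfies $\omega(\delta_0)\leq b$.

Fix one such interval $T_0$, with center $t_0$. Let $\sigma_{ij}\in\{\pm1\}$ be the sign of $A_{ij}(t_0)$. By symmetry, the processes $\tilde D_{ij}=\sigma_{ij}(D_1)_{ij}$ are independent copies of $D$, and they are independent of $A$. Therefore
\begin{equation}\label{jensen}
Q=\frac1\ell\sum\tilde D_{ij}\,\sigma_{ij}A_{ij},\qquad \E[Q\mid\tilde D]=hS,\qquad\text{where}\quad S=\frac1\ell\sum\tilde D_{ij},\quad h(t)=\E\,\sigma_{11}A_{11}(t).
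\end{equation}
On $T_0$ we have $h\geq3b$, so Jensen's inequality gives $3b\,\E\sup_{T_0}|S|\leq\E\|Q\|$. The law of $S$ does not depend on $T_0$. Summing over the intervals gives
$$
\mathcal E\geq c\,\E\|S\|\geq cR_{\ell^2}(Z)/\ell\geq c\Lambda_L .
$$

\emph{The second term.} For a set $\mathcal I$ of positions $e=(i,j)$, let $X_{\mathcal I}=\E[X\mid Z_e,\,e\in\mathcal I]$. Let $P(\rho)$ be the average of $X_{\mathcal I}$ when each position belongs to $\mathcal I$ independently with probability $\rho$. This operation replaces each factor $Z_e^k$ of a monomial by $\rho Z_e^k+(1-\rho)\E Z^k$. Thus $P$ is a polynomial in $\rho$ of degree at most $2p$.

Since $\E\|P(\rho)\|\leq\mathcal E$ on $[0,1]$, Lagrange interpolation shows that every coefficient of $P$ has expected norm at most $C\mathcal E$. This is the usual way to extract a homogeneous part of a chaos \cite{Kwa87}. The coefficient of $\rho^{2p}$ is $L^{-p}$ times the sum over walks with $2p$ distinct edges, and there are at least $cL^{2p}$ such walks. Average it over all permutations of the $L^2$ entries. The result is a multiple, at least $cL^{-3p}$, of the elementary symmetric polynomial $\mathsf e_{2p}$ in the entries. Hence
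$$
\E\|\mathsf e_{2p}\|\leq CL^{3p}\mathcal E .
$$

Let $\Sigma=(\sum Z_e^2)^{1/2}$, so that $|\sum Z_e^k|\leq\Sigma^k$ for $k\geq2$. Newton's identities give
$$
\Big|\sum Z_e\Big|\leq C|\mathsf e_{2p}|^{1/(2p)}+C\Sigma .
$$
Moreover $\Sigma^2=L\Tr W\leq L^{2-1/p}(CL+\|X\|)^{1/p}$ by H\"older's inequality. Taking suprema and expectations yields $L\Lambda_L\leq CL^{3/2}\mathcal E^{1/(2p)}+CL$. We already know that $\mathcal E\geq c$, so $(\Lambda_L^2/L)^p\leq C\mathcal E$. This proves Theorem \ref{order}(i).

\subsection{The matching upper bound}
The next lemma adapts the chaining argument of \cite{Mau14}. Let $w(V)=\E\sup_{v\in V}\sum g_iv_i$.

\begin{lemma}\label{chain}
Let $Y_1,\ldots,Y_n$ be independent continuous processes with $\|Y_i\|\leq1$ and $\E\|\sum v_iY_i\|\leq\Lambda|v|$ for all $v$. If $V\subset\mathbb R^n$ is compact and $u\geq1$, then with probability at least $1-e^{-u^2}$,
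$$
\sup_{v\in V}\Big\|\sum v_iY_i\Big\|\leq C(\Lambda+u)\sup_{v\in V}|v|+Cw(V).
$$
\end{lemma}
\begin{proof}
The bounded differences inequality gives $\Prob(\|\sum v_iY_i\|>(\Lambda+x)|v|)\leq e^{-x^2/2}$. By the majorizing measure theorem \cite{Tal14}, there are sets $V_k\subset V$ with at most $2^{2^k}$ points such that $\sum_k2^{k/2}\operatorname{dist}(v,V_k)\leq Cw(V)$ for all $v\in V$.

Let $k_0$ be the least integer with $2^{k_0/2}\geq\Lambda+u$. At level $k_0$ consider the vectors in $V_{k_0}$, and at level $k>k_0$ those in $V_k-V_{k-1}$. Outside an event of probability $\sum_{k\geq k_0}2^{2^{k+1}}e^{-8\cdot2^k}\leq e^{-u^2}$, every vector $v$ at every level $k$ satisfies $\|\sum v_iY_i\|\leq5\cdot2^{k/2}|v|$. Now sum along the successive nearest points to a given $v\in V$.
\end{proof}

Assume the hypotheses of Theorem \ref{order}(ii), and put $Y_k=Z^k-\E Z^k$. Contraction and \eqref{mult}, with $\gamma=(1+\alpha)/2$, give
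\begin{equation}\label{weighted}
\E\Big\|\sum_ev_eY_{k,e}\Big\|\leq CL^\alpha|v|,\qquad v\in\mathbb R^{L\times L},\quad 1\leq k\leq2p .
\end{equation}

\emph{Outliers.} Let $s_1(t)\geq s_2(t)\geq\cdots$ be the singular values of $B(t)/\sqrt L$. The set $V$ of matrices of rank at most $r$ with $|v|\leq1$ has $w(V)\leq2\sqrt{rL}$. Apply Lemma \ref{chain} to each of these sets, with $u+\sqrt r$ in place of $u$. With probability at least $1-e^{-u^2}$, for all $r$ and $t$,
$$
\Big(\sum_{i\leq r}s_i(t)^2\Big)^{1/2}\leq C_1\Big(\sqrt r+\frac{L^\alpha+u}{\sqrt L}\Big),
$$
where $C_1\geq1$. If $r$ is the number of singular values above $2C_1$, then $C_1\sqrt r$ is at most half of the left side. Therefore
\begin{equation}\label{theta}
\Theta:=1+\sup_t\Big(\sum_{i:\,s_i(t)>2C_1}s_i(t)^2\Big)^{1/2}\qquad\text{satisfies}\qquad\E\Theta^{2p}\leq C\big(1+L^{p(2\alpha-1)}\big).
\end{equation}

\emph{Decoupling.} Regard $F=\Tr W^p$ as a polynomial in the entries, and let $F_{k,e}$ be the coefficient of $Z_e^k$. The polynomial $P$ of Section \ref{lower} satisfies
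$$
P'(\rho)=\frac1{1-\rho}\,\E_{\mathcal I}\sum_{e\notin\mathcal I}(X_{\mathcal I\cup\{e\}}-X_{\mathcal I})
=\frac1{1-\rho}\,\E_{\mathcal I}\sum_{k=1}^{2p}\sum_{e\notin\mathcal I}Y_{k,e}\,\E[F_{k,e}\mid Z_{e'},\,e'\in\mathcal I].
$$
By interpolation, $X=\int_0^1P'$ is a fixed linear combination of $2p$ values of $P'$ in $[0,1/2]$.

For fixed $\mathcal I$, the law of the inner sum is unchanged if $Y_{k,e}$ is replaced by $Y'_{k,e}$, built from an independent array $Z'$. The inner sum is then a conditional expectation of $\sum_eY'_{k,e}F_{k,e}$. Taylor's formula gives $F_{k,e}=\sum_{j\geq k}\frac{(-Z_e)^{j-k}}{k!(j-k)!}\partial_e^jF$, and so
\begin{equation}\label{decouple}
\E\|X\|\leq C\sum_{1\leq k\leq j\leq2p}\E\Big\|\sum_eY'_{k,e}\,v_e\Big\|,\qquad v_e=Z_e^{j-k}\partial_e^jF .
\end{equation}

Fix $k\leq j$. Let $\mathbf H=L^{-1/2}\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$, so that $F=\frac12\Tr\mathbf H^{2p}$. Let $(a,b)$ be the position of $e$ in $\mathbf H$. Then $\partial_eF=2pL^{-1/2}(\mathbf H^{2p-1})_{ab}$. In general, $\partial_e^jF$ is a fixed linear combination of terms
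\begin{equation}\label{deriv}
L^{-j/2}\prod_{i=1}^j(\mathbf H^{r_i})_{x_iy_i},\qquad x_i,y_i\in\{a,b\},\qquad\sum r_i=2p-j .
\end{equation}
Let $\bar{\mathbf H}$ be $\mathbf H$ with its eigenvalues clipped to $[-2C_1,2C_1]$. Define $\bar v$ as $v$, but with $\bar{\mathbf H}$ in these formulas.

\emph{The clipped part.} We claim that
\begin{equation}\label{lip}
|\bar v(t)|\leq C,\qquad|\bar v(s)-\bar v(t)|\leq CL^{-1}|B(s)-B(t)| .
\end{equation}
Indeed, $\bar{\mathbf H}^r$ has bounded operator norm. A Lipschitz function of a symmetric matrix is Lipschitz in Hilbert--Schmidt norm, so $\bar{\mathbf H}^r$ is a $CL^{-1/2}$--Lipschitz function of $B$. This proves the claim for $j=1$. For $j\geq2$, the prefactor in \eqref{deriv} is at most $L^{-1}$ and every other factor is bounded. Each factor, viewed as a vector indexed by $e$, is $C$--Lipschitz in $B$, because a diagonal entry is repeated only $L$ times. This proves \eqref{lip}.

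By Sudakov--Fernique and \eqref{weighted}, the set $V=\{\bar v(t):0\leq t\leq1\}$ satisfies
$$
\E w(V)\leq CL^{-1}\E\Big\|\sum g_eZ_e\Big\|\leq CL^\alpha .
$$
It is independent of $Z'$, so Lemma \ref{chain} gives $\E\|\sum Y'_{k,e}\bar v_e\|\leq CL^\alpha$.

\emph{The remainder.} The operator norm of $\mathbf H$ is at most $C\Theta$. The trace norm of $\mathbf H^r-\bar{\mathbf H}^r$ is at most $C\Theta^{\max(r,2)}$. For $j=1$, with primes referring to $Z'$,
$$
\Big|\sum Z'_e(v_e-\bar v_e)\Big|=p\,\big|\Tr\mathbf H'(\mathbf H^{2p-1}-\bar{\mathbf H}^{2p-1})\big|\leq C\Theta'\Theta^{2p-1}.
$$
For $j\geq2$, replace the factors of \eqref{deriv} one at a time. The sum over $e$ of $|(\mathbf H^r-\bar{\mathbf H}^r)_{xy}|$ is at most $L$ times the trace norm, whether or not $x=y$. Hence $|v-\bar v|_1\leq C\Theta^{2p}$, and the $Y'_{k,e}$ are bounded. Theorem \ref{order}(ii) now follows from \eqref{theta} and \eqref{decouple}.

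\subsection{Necessity in Theorem \ref{iff}}
Clearly (c) implies (b). Assume (b). Then $X_L^{(1)}=L^{-1}\sum(Z_{ij}^2-1)$ is tight. Partial sums $S_n$ of i.i.d.\ vectors satisfy $\Prob(\|S_k\|_*>u)\leq3\Prob(\|S_n\|_*>u/10)$ for $k\leq n$ and any seminorm \cite{MS93}. So tightness along $n=L^2$ gives tightness for all $n$, and $Z^2-1$ satisfies the CLT. By \eqref{clt}, $\E\|Z\|^3<\infty$.

To treat $Z$ we return to Section \ref{lower}. By \eqref{Q}, $Q$ is tight. Since this is only a bound in probability, we truncate before applying Jensen's inequality.

Let $\|\cdot\|_*$ be $\|\cdot\|$ or $\|\cdot\|_\delta$. Suppose that $\Prob(\|Q\|_*>u)\leq\eta$ for all $L$, where $\eta$ is a small constant. Define
$$
\Omega=\big\{\Prob(\|Q\|_*>u\mid A)\leq1/100\big\}.
$$
This event is invariant under permuting the entries of $A$, and $\Prob(\Omega^c)\leq100\eta$. Fix $T_0$. Let $x_{ij}=\ell^{-1}\tilde D_{ij}\sigma_{ij}A_{ij}$ be the summands in \eqref{jensen}, and let $Q'$ be the sum of those with $\|x_{ij}\|_*\leq u$.

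Given $A$, the $x_{ij}$ are independent and symmetric. On $\Omega$, L\'evy's inequality gives $\Prob(\max\|x_{ij}\|_*>u\mid A)\leq2/100$. By independence, $\sum\Prob(\|x_{ij}\|_*>u\mid A)\leq1$ there. Also $\Prob(\|Q'\|_*>u\mid A)\leq3/100$ there. Exchangeability and Hoffmann--J\o rgensen's inequality now give
$$
\Prob(\Omega,\ \|x_{ij}\|_*>u)\leq\ell^{-2},\qquad\E\|Q'1_\Omega\|_*\leq12u .
$$
By H\"older's inequality and the third moment bound on $A_{ij}(t)$,
$$
\big\|\E[(Q-Q')1_\Omega\mid\tilde D]\big\|\leq\frac C\ell\sum_{i,j}\|\tilde D_{ij}\|\,\Prob(\Omega,\ \|x_{ij}\|_*>u\mid\tilde D)^{2/3}.
$$
By H\"older again, the right side has expectation at most $C\ell(\E\|D\|^3)^{1/3}\ell^{-4/3}$. On the other hand, $\E[Q1_\Omega\mid\tilde D]=h_\Omega S$, where $h_\Omega(t)=\E[\sigma_{11}A_{11}(t)1_\Omega]$. Therefore
\begin{equation}\label{inprob}
\E\|h_\Omega S\|_*\leq12u+C\ell^{-1/3}.
\end{equation}
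Choose $\eta$ so small that $|h_\Omega-h|\leq b$. Then $h_\Omega\geq2b$ on $T_0$, and $h_\Omega$ has modulus of continuity $\omega$.

First take $\|\cdot\|_*=\|\cdot\|$ and $u$ large. Summing over the intervals $T_0$ gives $\E\|S\|\leq C$. Next fix any $u>0$. By tightness, \eqref{inprob} applies to $\|\cdot\|_\delta$ for all small $\delta$. For $s\in T_0$ and $|s-t|\leq\delta$,
$$
2b\,|S(s)-S(t)|\leq\|h_\Omega S\|_\delta+\omega(\delta)\|S\| .
$$
Hence $\lim_{\delta\to0}\limsup_{\ell}\E\|S\|_\delta=0$. Jensen's inequality gives $\E\|\sum_{i\leq n}Z_i\|_\delta\leq\ell\,\E\|S\|_\delta$ for $n\leq\ell^2$. So the normalized sums of $Z$ are tight, and (a) follows.

\subsection{Sufficiency in Theorem \ref{iff}}
Let $q=5/2$. For a continuous process $Y$ on a compact metric space, put
$$
\mathcal N(Y)=\sup_nn^{-1/2}R_n(Y)+(\E\|Y\|^q)^{1/q}.
$$
Let $H$ be a simple bipartite graph with $v(H)$ vertices, none isolated, and $e(H)$ edges. Attach to each edge $e$ a centered continuous process $Y^e$ which is a function of $Z$. Write $Y^e_{ij}$ for the same function of $Z_{ij}$, and define
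$$
Q_H(m,n)=\sum_\phi\prod_{e\in H}Y^e_{\phi(e)},
$$
where $\phi$ runs over the embeddings of $H$ into the first $m$ rows and $n$ columns. The following is a multilinear analog of Chevet's inequality \cite{Che78}.

\begin{lemma}\label{graph}
$\displaystyle\Big(\E\max_{m,n\leq L}\|Q_H(m,n)\|^q\Big)^{1/q}\leq C_H\,L^{v(H)/2}\prod_{e\in H}\mathcal N(Y^e)$.
\end{lemma}
\begin{proof}
The sum is a martingale in each of $m$ and $n$. Two applications of Doob's inequality reduce the problem to $m=n=L$. By decoupling \cite[Theorem 3.1.1]{dlPG99}, its $L^q$ norm is at most a constant times that of the sum in which each edge uses its own independent array. By symmetrization and Jensen's inequality, we may also multiply each $Y^e_{ij}$ by an independent standard Gaussian $g^e_{ij}$.

We prove a more general statement, in which the $Y^e$ need not be centered. Call $f$ of the vertices free, and suppose that each free vertex lies on an edge. Let $\Phi$ be any set of labelings of the vertices by $\{1,\ldots,L\}$ which agree on the other vertices. Then
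\begin{equation}\label{claim}
Q=\sum_{\phi\in\Phi}\prod_eg^e_{\phi(e)}Y^e_{\phi(e)}\qquad\text{satisfies}\qquad(\E\|Q\|^q)^{1/q}\leq CL^{f/2}\prod_e\mathcal N(Y^e).
\end{equation}
Use induction on the number of edges whose process depends on time. If there are none, $Q$ is a scalar. Given the $Y$'s, it is a Gaussian chaos with at most $L^f$ orthogonal terms. Hypercontractivity and Minkowski's inequality give \eqref{claim}.

Otherwise choose such an edge $e$, with $j$ free endpoints. Sum over its label to write $Q=\sum_{i\leq L^j}g_iY_iA_i$. Each $A_i$ is a sum of the same type for $H-e$, with $f-j$ free vertices. Now
$$
|Y_i(s)A_i(s)-Y_i(t)A_i(t)|\leq\|A_i\|\,|Y_i(s)-Y_i(t)|+\|Y_i\|\,|A_i(s)-A_i(t)| .
$$
Condition on everything except the $g_i$, and adjoin a time at which all processes vanish. Sudakov--Fernique and the equivalence of moments of a Gaussian norm give
$$
\E\|Q\|^q\leq C\,\E\Big\|\sum g_i\|A_i\|Y_i\Big\|^q+C\,\E\Big\|\sum g_i\|Y_i\|A_i\Big\|^q .
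$$
In the second sum, $Y^e$ has been replaced by the time--independent process $\|Y^e\|$. Since $\mathcal N(\|Y^e\|)\leq2\mathcal N(Y^e)$, the induction hypothesis applies to it.

In the first sum, condition on $v_i=|g_i|\,\|A_i\|$. By \eqref{mult} and Hoffmann--J\o rgensen, its conditional $L^q$ norm is at most $C\mathcal N(Y^e)L^{j(1/2-1/q)}|v|_q$. The induction hypothesis gives $(\E|v|_q^q)^{1/q}\leq CL^{j/q}L^{(f-j)/2}\prod_{e'\neq e}\mathcal N(Y^{e'})$. This proves \eqref{claim}.
\end{proof}

\emph{Truncation.} Assume (a). By \eqref{clt}, $u^4\Prob(\|Z\|>u)\to0$. So there is $M=M_L\to\infty$ with $M=o(\sqrt L)$ and $L^2\Prob(\|Z\|>M)\to0$. Replacing $Z$ by $\hat Z=Z1_{\|Z\|\leq M}$ changes no entry, with probability tending to one. By H\"older's inequality, it changes each joint moment by $O(L^{-3/2})$, uniformly in time. Hence
\begin{equation}\label{means}
L^{-k/2}\|\E\hat Z^k\|\leq\begin{cases}CL^{-2},&k=1,\\ CL^{-1},&k=2,\\ CL^{-3/2},&k\geq3.\end{cases}
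\end{equation}

From now on put $Y_k=\hat Z^k-\E\hat Z^k$. Contraction gives $R_n(Y_k)\leq CM^{k-1}\sqrt n$. For even $k$ we can contract to $Z^2$ instead, which gives $R_n(Y_k)\leq CM^{k-2}\sqrt n$. Since $\E\|Z\|^q<\infty$ and $\E\|\hat Z\|^5\leq CM$,
\begin{equation}\label{norms}
L^{-k/2}\mathcal N(Y_k)\leq CL^{-1/2}(M/\sqrt L)^{k-1},\qquad\text{and}\qquad L^{-k/2}\mathcal N(Y_k)\leq CL^{-4/5}\quad\text{for even }k.
\end{equation}

\emph{Expansion.} Group the closed walks by shape. A shape determines a connected graph $G$ with edge multiplicities $k_e$ summing to $2p$. On each edge write $\hat Z^{k_e}=\E\hat Z^{k_e}+Y_{k_e}$ and expand. Let $H$ be the subgraph formed by the edges where $Y_{k_e}$ is chosen.

The terms with $H$ empty sum to $\E\Tr W^p+O(L^{-1/2})$. Indeed, if some $k_e=1$, then $G$ is not a tree and the term is $O(L^{-1})$ by \eqref{means}. Otherwise $v(G)\leq p+1$, and truncation changes the term by $O(L\cdot L^{-3/2})$.

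Suppose $H$ has $r\geq1$ components, and let $\beta(\cdot)$ denote the cycle rank. The term equals $L^{-p}Q_H(m,n)$ times the means of the other edges, times the number of ways to extend an embedding from $H$ to $G$. That number is at most $L^{v(G)-v(H)}$. By Lemma \ref{graph}, \eqref{means} and \eqref{norms}, the expected supremum of the term over $(m,n,t)$ is at most $CL^\chi$, where
$$
\chi=v(G)-e(G)-\frac{v(H)-e(H)}2=1-\beta(G)-\frac{r-\beta(H)}2 .
$$
There are two cases.

If $G$ is not a tree, then $\chi\leq0$, with equality only when $\beta(G)=\beta(H)=r=1$. Even then, \eqref{means} and \eqref{norms} give a further factor $o(1)$ unless $k_e=1$ on $H$ and $k_e=2$ elsewhere. In that remaining case all degrees in $H$ are even, so $H$ is a cycle.

If $G$ is a tree, then every $k_e$ is even and $\chi\leq1/2$. The second bound in \eqref{norms} gains $L^{-3/10}$ for each edge of $H$, so the term is negligible if $e(H)\geq2$. If $H$ is one edge of multiplicity $k$, symmetrization and two applications of L\'evy's inequality give
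\begin{equation}\label{edge}
\E\max_{m,n\leq L}\|Q_H(m,n)\|\leq CR_{L^2}(Y_k)\leq CLM^{k-2}.
\end{equation}
The term is then $O((M/\sqrt L)^{k-2})$, which is negligible unless $k=2$. The other edges must also have multiplicity $2$, by \eqref{means}.

Let $\mathcal C_1=L^{-1}Q_H$ for a single edge carrying $Y_2$. For $k\geq2$, let $\mathcal C_k=L^{-k}Q_H$ for a cycle of length $2k$ carrying $Y_1$. Their suprema are bounded in probability. In each surviving term, the normalized number of extensions converges uniformly to a monomial in $\mu,\nu$. Thus, in probability and uniformly on $[0,1]^3$,
\begin{equation}\label{expansion}
X_L^{(p)}=\sum_{k=1}^pa_{p,k}(\mu,\nu)\,\mathcal C_k+o(1).
\end{equation}
For example, $X_L^{(2)}=2(\mu+\nu)\mathcal C_1+\mathcal C_2+o(1)$.

\emph{Tightness.} For $k\geq2$, the difference $\mathcal C_k(s)-\mathcal C_k(t)$ telescopes into $2k$ sums. Each is covered by Lemma \ref{graph} on the index set $\{(s,t):|s-t|\leq\delta\}$, and each has one edge carrying $Y_1(s)-Y_1(t)$. The $\mathcal N$--norm of that process is at most
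$$
\sup_nn^{-1/2}\E\Big\|\sum_{i\leq n}\varepsilon_iZ_i\Big\|_\delta+3(\E\|Z\|_\delta^q)^{1/q},
$$
which tends to $0$ with $\delta$ by \eqref{clt}. Hence $\E\max_{m,n}\|\mathcal C_k\|_\delta\to0$ uniformly in $L$. The same holds for $k=1$, by the argument of \eqref{edge} with $\|\cdot\|_\delta$ and the CLT for $Z^2-1$.

For fixed $t$, the scalar case of the proof of Lemma \ref{graph} works with any exponent $q'\geq2$. It bounds the $L^{q'}$ norm of an increment of $\mathcal C_k$ in $(\mu,\nu)$ by $C_{q'}(|\mu-\mu'|+|\nu-\nu'|)^{1/2}$. Kolmogorov's criterion at finitely many times now gives tightness in $C([0,1]^3)$.

\emph{Identification.} This is the usual moment computation, as in \cite{DP18}. Expand $\E\prod_i\mathcal C_{k_i}$, with the factors evaluated at arbitrary points. In a nonzero term, every edge, and hence every vertex, belongs to at least two of the embedded graphs. So there are at most $\sum k_i$ vertices, and only the case of equality survives.

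In that case every vertex belongs to exactly two graphs. If two graphs share a vertex, they must then share all their edges at it, so they coincide by connectedness. This gives Wick's formula. A cycle of length $2k$ has $2k$ automorphisms preserving rows and columns, which gives \eqref{cov}. Thus (a) implies (c).

\section{Examples}
We now prove Theorem \ref{ex}. Bounded continuous processes that fail the CLT go back to \cite{SD69}, and the limits of second moment criteria were studied in \cite{Hah77}. Here we also need to prescribe either the growth of $\Lambda_L$ or both covariances exactly.

Let $\gamma=(1+\alpha)/2$. Let $J\geq1$ be a random level with $\pi_j=\Prob(J=j)$ proportional to $j^{-1/\gamma}$. Splitting the sums at $j=n^\gamma$ gives
\begin{equation}\label{levels}
\sum_j\min(n\pi_j,1)\asymp\sum_j\min(n\pi_j,\sqrt{n\pi_j})\asymp n^\gamma .
\end{equation}
Let $U$ be uniform on $[0,2\pi]$. All random variables introduced below are independent.

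\subsection{Every growth rate occurs}
On the middle--thirds Cantor set, let $\theta_j(t)$ be $\pi/2$ times the $j$th ternary digit of $t$. In each gap, choose disjoint closed intervals indexed by $j$. Extend $\theta_j$ continuously, linearly on the $j$th interval and as a constant on each side of it. Then $(\theta_j(t))_j$ takes every value in $\{0,\pi\}^{\mathbb N}$. At each time, at most one $\theta_j$ lies outside $\{0,\pi\}$.

Let $\xi$ be uniform on $\{0,2\}$, and set
$$
Z(t)=\xi\cos(U+\theta_J(t)).
$$
This process is bounded and centered, with $\E Z^2=1$ and $\E Z^4=3$. Given $n$ copies, let $S_j$ be the sum of $\xi e^{\mathrm iU}$ over those at level $j$. Since every sign pattern occurs,
$$
\sum_j|\Re S_j|\leq\Big\|\sum_{i\leq n}Z_i\Big\|\leq\sum_j|S_j| .
$$
Here $\E|\Re S_j|\geq c\min(n\pi_j,1)$ and $\E|S_j|\leq C\min(n\pi_j,\sqrt{n\pi_j})$. By \eqref{levels}, $\Lambda_L\asymp L^\alpha$. Theorem \ref{order} gives the stated order of $\E\|X_L^{(p)}\|$.

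On the other hand,
$$
Z(t)^2=\xi^2\cos^2U+\tfrac12\xi^2\,\Re\big[e^{2\mathrm iU}(e^{2\mathrm i\theta_J(t)}-1)\big].
$$
At most one of the functions $e^{2\mathrm i\theta_j}-1$ is nonzero at any time. Bounding a maximum over $j$ by an $\ell^2$ norm, the last term at levels $j>j_0$ contributes at most $C\sqrt{n\Prob(J>j_0)}$ to the expected norm of a sum of $n$ copies. The rest is finite--dimensional. So $Z^2-1$ satisfies the CLT, which proves (i).

\subsection{Ornstein--Uhlenbeck covariances}
The construction has two steps. We first build a process with large sums whose covariances have Fourier coefficients $O(k^{-2})$. We then correct the covariances by adding independent processes, which cannot decrease $\Lambda_L$.

\emph{Large sums.} Let $n_1=4$ and $n_{j+1}=4^{n_j}$. Redefine $\theta_j$ as the following $1$--periodic function. For $0\leq i<n_j$, put $w_i=2^{-n_j-i}$. Starting at $i/n_j$, the function rises linearly from $0$ to $\pi$, stays at $\pi$, and returns linearly to $0$, each over a length $w_i$. It vanishes elsewhere. With $U'$ uniform on $[0,1]$, set
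$$
V(t)=\cos\big(U+\theta_J(t+U')\big).
$$
Let $N\geq1$ have $\Prob(N=k)$ proportional to $k^{-2}$. Let $Y$ be, with probability $1/3$ each, the process $V(t)$, the wave $\cos(U+2\pi Nt)$, or a constant $\pm K$ with a random sign. The number $K$ is chosen below.

Every interval of length $2/n_j$ contains a subinterval of length $2/n_{j+1}$ on which $\theta_j=0$, and another on which $\theta_j=\pi$. Consider copies of $V$ with distinct levels, taken in increasing order of level. Nested intervals give a time at which each copy equals its own $|\cos U|$.

Now take $n$ copies of $Y$. They remain centered given their types and levels. By Jensen's inequality, we may discard all but one copy of $V$ at each occupied level. Hence, by \eqref{levels},
\begin{equation}\label{bad}
\E\Big\|\sum_{i\leq n}Y_i\Big\|\geq c\sum_j\min(n\pi_j,1)\geq cn^\gamma .
\end{equation}

\emph{Correcting the covariances.} Put $h=s-t$. For a centered process $Y$, consider the fourth cumulant
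$$
\kappa_Y=\E Y(s)^2Y(t)^2-\E Y(s)^2\,\E Y(t)^2-2(\E Y(s)Y(t))^2,
$$
which is additive over independent processes.

The $i$th bump contributes at most $C\min(w_i,k^{-2}w_i^{-1})$ to the $k$th Fourier coefficient of $e^{\mathrm i\theta_j}$ or $e^{2\mathrm i\theta_j}$, for $k\neq0$. The $w_i$ are distinct powers of $2$, so these coefficients are $O(1/|k|)$ uniformly in $j$. Therefore $\E V(s)V(t)$ and $\E V(s)^2V(t)^2$ are series in $\cos2\pi kh$ with nonnegative coefficients $O(k^{-2})$. It follows that
$$
\E Y(s)Y(t)=K^2/3+r_1(h),\qquad\E Y(s)^2Y(t)^2=K^4/3+r_2(h),
$$
where $r_1,r_2$ are series of the same kind that do not depend on $K$. Because of the waves, the coefficients of $r_1$ are at least $ck^{-2}$ for $k\geq1$. So for large $K$,
$$
\kappa_Y=\text{const}+r_2-\tfrac43K^2r_1-2r_1^2=\text{const}-\sum_{k\geq1}\lambda_k\cos2\pi kh,\qquad0\leq\lambda_k\leq Ck^{-2}.
$$

Let $Y'(t)=\sum\cos(u+\pi kt)$, summed over the points $(k,u)$ of a Poisson process on $\mathbb N\times[0,2\pi]$ with the finite intensity $8\lambda_k\,du/2\pi$. Then
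$$
\E Y'(s)Y'(t)=4\sum_k\lambda_k\cos\pi kh,\qquad\kappa_{Y'}=\sum_k\lambda_k(2+\cos2\pi kh).
$$
Thus $\kappa_Y+\kappa_{Y'}$ is a constant. Let $\zeta$ be a bounded symmetric random variable whose fourth cumulant is the negative of that constant. The process $Y+Y'+\zeta$ has $\kappa=0$, and its covariance is a series in $\cos\pi kh$ with coefficients $O((1+k)^{-2})$.

For $|h|\leq1$,
$$
e^{-|h|}=1-e^{-1}+\sum_{k\geq1}\frac{2(1-(-1)^ke^{-1})}{1+\pi^2k^2}\cos\pi kh .
$$
For small $\tau>0$, subtracting the covariance of $\tau(Y+Y'+\zeta)$ leaves nonnegative coefficients. The difference is therefore the covariance of a centered Gaussian process $\Gamma$. It has continuous paths, since $\E|\Gamma(s)-\Gamma(t)|^2\leq2|h|$. Finally, set
$$
Z=\Gamma+\tau(Y+Y'+\zeta).
$$
Then $c_1=e^{-|h|}$ and $\kappa_Z=0$, so $c_2=1+2e^{-2|h|}$. All moments of $\|Z\|$ are finite. Jensen's inequality and \eqref{bad} give $\Lambda_L\geq cL^\alpha$.

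By the Efron--Stein inequality, $\|\sum_{i,j\leq L}Z_{ij}\|$ has variance $O(L^2)$. So it exceeds $cL^{1+\alpha}$ with probability tending to one. Testing $B(t)$ on constant vectors shows that the largest eigenvalue of $W(t)$ is at least $L^{-3}(\sum Z_{ij}(t))^2$. Hence $\|X_L^{(p)}\|\geq cL^{p(2\alpha-1)}-CL$ with probability tending to one, which proves (ii).

\begin{thebibliography}{dlPG99}
\bibitem[Bor10]{Bor10} A. Borodin. CLT for spectra of submatrices of Wigner random matrices II. Stochastic evolution. arXiv:1011.3544.
\bibitem[Che78]{Che78} S. Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. Application aux produits d'espaces de Wiener abstraits. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, 1977--1978.
\bibitem[DD21]{DD21} N. D\"ornemann and H. Dette. Linear spectral statistics of sequential sample covariance matrices. arXiv:2107.10036.
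\bibitem[DJP20]{DJP20} M. Diaz, A. Jaramillo and J. C. Pardo. Fluctuations for matrix-valued Gaussian processes. arXiv:2001.03718.
\bibitem[dlPG99]{dlPG99} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem[DP18]{DP18} I. Dumitriu and E. Paquette. Spectra of overlapping Wishart matrices and the Gaussian free field. \emph{Random Matrices Theory Appl.} 7, 2018. arXiv:1410.7268.
\bibitem[FM19]{FM19} G. Franguridi and H. R. Moon. A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. arXiv:1905.01096.
\bibitem[Hah77]{Hah77} M. G. Hahn. Conditions for sample-continuity and the central limit theorem. \emph{Ann. Probab.} 5, 1977.
\bibitem[Isr01]{Isr01} S. Israelsson. Asymptotic fluctuations of a particle system with singular interaction. \emph{Stochastic Process. Appl.} 93, 2001.
\bibitem[KMS26]{KMS26} K. Kumar, S. N. Maurya and K. Saha. A unified approach to fluctuations of LES of time-dependent generalized patterned random matrices. arXiv:2611.06686.
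\bibitem[Kwa87]{Kwa87} S. Kwapie\'n. Decoupling inequalities for polynomial chaos. \emph{Ann. Probab.} 15, 1987.
\bibitem[KZ21]{KZ21} J. Kuan and Z. Zhou. Three-dimensional Gaussian fluctuations of spectra of overlapping stochastic Wishart matrices. arXiv:2112.13728.
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Mau14]{Mau14} A. Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635.
\bibitem[MS93]{MS93} S. J. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. \emph{Probab. Math. Statist.} 14, 1993.
\bibitem[SD69]{SD69} V. Strassen and R. M. Dudley. The central limit theorem and $\varepsilon$-entropy. In \emph{Probability and Information Theory}, Lecture Notes in Math. 89. Springer, 1969.
\bibitem[Tal14]{Tal14} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
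\end{thebibliography}

\end{document}
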